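# A Kraft inequality for an infinite family of inverse strongly monotone operators evaluated in a prescribed order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_1,A_2,\dots$ be $\lambda_i$-inverse strongly monotone non-self operators of a closed convex subset $K$ of an infinite-dimensional real Hilbert space $H$, with a common zero at distance $R$ from a guess point. We consider deterministic methods that evaluate one operator at a time, in an order prescribed in advance. We prove that such a method can guarantee $2\lambda_i\|A_ix^n\|\le(c_i+o(1))R/\sqrt n$ after $n$ evaluations, for each $i$ and uniformly over all such problems, if and only if $\sum_i c_i^{-2}\le1$. For $K=H$ the exact condition is $\sum_i 1/\big(c_i(c_i+\inf_{j\ne i}c_j)\big)\le1$. The optimal method converges strongly and can solve a compatible Lipschitz monotone variational inequality at the same time. For two operators on $H$, the number of evaluations needed for small residuals $\varepsilon_1R$ and $\varepsilon_2R$ is asymptotic to $1/(\varepsilon_1\varepsilon_2)$, even if the deterministic method chooses its order adaptively.

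*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65Y20.

*Keywords.* Common zeros; Halpern iteration; evaluation complexity; Kraft inequality.

## 1. Introduction and preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_K$. An operator $A:K\to H$ is $\lambda$-inverse strongly monotone, where $\lambda>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\lambda\|Ax-Ay\|^2\qquad\forall x,y\in K.$$
Equivalently, $I-2\lambda A$ is nonexpansive.

Given $\lambda_i$-inverse strongly monotone operators $A_i:K\to H$, $i\ge1$, put $T_i=I-2\lambda_iA_i$. We seek a point of the closed convex set
$$\Gamma=\{x\in K:\ A_ix=0\ \ \forall i\ge1\},\tag{1}$$
which is assumed nonempty. For a guess point $x^+\in H$, write $p_*=P_\Gamma x^+$ and $R=\|x^+-p_*\|$. The $i$-th *residual* at $x\in K$ is $\|x-T_ix\|=2\lambda_i\|A_ix\|$.

Buong [5] studied (1) together with the variational inequality for a Lipschitz monotone operator $A_0:K\to H$, whose solution set is
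$$VI(K,A_0)=\{p\in K:\ \langle A_0p,x-p\rangle\ge0\ \ \forall x\in K\}.$$
At step $k$, his method takes one extragradient step for the regularized operator
$$A_0+\alpha_k^\mu\sum_{i=1}^k\frac{\gamma_i}{\gamma_1+\dots+\gamma_k}A_i+\alpha_k(I-x^+),\qquad 0<\mu<1.\tag{2}$$

**Theorem 1.1 ([5]).** *Suppose that $\inf_i\lambda_i>0$, $\gamma_i>0$, $\sum_i\gamma_i=1$ and $\Gamma\cap VI(K,A_0)\neq\emptyset$. Under the parameter conditions (a)–(c) of [5], this method converges strongly to the point of $\Gamma\cap VI(K,A_0)$ nearest to $x^+$.*

This theorem gives no rate. For a single operator defined on all of $H$, the best rate is known exactly.

**Theorem 1.2 (Lieder [13], Park and Ryu [17]).** *Let $T:H\to H$ be nonexpansive with a fixed point at distance $R$ from $x^+$. With $n$ evaluations of $T$, Halpern's iteration [8] with coefficients $1/(k+1)$ finds $x$ such that $\|x-Tx\|\le2R/(n+1)$. If $\dim H=\infty$, no deterministic method has a better worst-case bound.*

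Higher derivatives do not improve this order [10]. For finite sums, complexity bounds are given in [6, 18], but they concern the residual of the sum, and the summands can cancel. For infinite families, see [2] for recent convergence theorems and [19] for weight-dependent upper bounds under an additional quantitative hypothesis.

An infinite family raises a question that, to our knowledge, has not been asked. The operators have to share the available evaluations. *Which residual bounds can hold for all of them at once?* In particular, is the summability of the weights in (2) a feature of that method, or a limit on every method of its kind?

We use the following model. A *method* is deterministic and knows $K$, $x^+$ and the $\lambda_i$. At step $n$ it evaluates one operator $T_{i_n}$ at a point of $K$ and reports a point $x^n\in K$. Only these evaluations are counted. The method is *scheduled* if the sequence $(i_n)$ is the same for all problems. The evaluation points may still depend on earlier answers in any way. The method of [5] is scheduled, as are cyclic, simultaneous and block methods with a fixed control. We distinguish two classes of problems:

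- **(C)** $K$ is an arbitrary closed convex set, as in [5];
- **(U)** $K=H$.

For a given method, let $E_i(n)$ be the supremum of $\|x^n-T_ix^n\|/R$ over all problems of the class with $R>0$. For a finite or infinite sequence $c=(c_i)$ of at least two positive numbers, put
$$c_i^-=\begin{cases}0&\text{in case (C)},\\ \inf_{j\ne i}c_j&\text{in case (U)},\end{cases}\qquad\quad \Lambda(c)=\sum_i\frac1{c_i(c_i+c_i^-)}.\tag{3}$$

Our main result, Theorem 2.3, says that for $\dim H=\infty$ there is a scheduled method with
$$\limsup_{n\to\infty}\sqrt n\,E_i(n)\le c_i\quad\forall i\tag{4}$$
if and only if $\Lambda(c)\le1$. This condition plays the role of Kraft's inequality for code lengths [12]. In case (C) it says that the attainable constants are exactly $c_i=\gamma_i^{-1/2}$ with $\sum_i\gamma_i\le1$.

For a fixed number $m\ge2$ of operators and tolerances $\varepsilon_iR$ tending to zero, the optimal scheduled method uses $(1+o(1))\Lambda(\varepsilon)$ evaluations, however unequal the tolerances are (Theorem 2.4). For equal tolerances the order $m/\varepsilon^2$ is easy to attain: repeated use of $P_K(I+T_i)/2$ for the largest residual takes about $4m/\varepsilon^2$ evaluations. The sharp counts are $m/\varepsilon^2$ in case (C) and $m/(2\varepsilon^2)$ in case (U).

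The exact constant requires a new iteration. Averaging the $T_i$ evaluates them at a common point but shortens every step. Composing them gives full steps, but the iterates can then follow a cycle on which all residuals are large. We compose the operators and cancel the cycle by slowly varying shifts.

**The sweep.** Fix $m\ge2$, positive integers $\nu_1,\dots,\nu_m$, positive numbers $b_1,\dots,b_m$ and a number $h\ge1$. Put $\kappa=1+1/h$. Form a list $G_1,\dots,G_L$ of nonexpansive maps of $H$, with weights $w_1,\dots,w_L$, as follows. The map $T_iP_K$ occupies $\nu_i$ positions, each of weight $b_i$. In case (C), the reflection $2P_K-I$ occupies one more position, of weight $0$. On $H^L$ define a skew-adjoint operator $S$ and a convex function $\psi$ by
$$(Sf)_l=\frac12\Big(\sum_{l'>l}f_{l'}-\sum_{l'<l}f_{l'}\Big),\qquad\psi(f)=\frac14\Big(\sum_lw_l\|f_l\|\Big)^2.$$

Let $X=H\times H^L$, with $\|(x,q)\|^2=\|x\|^2+h\|q\|^2$. Given $(x,q)\in X$, put $x_1=x$ and, for $l=1,\dots,L$,
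$$u_l=x_l+q_l,\qquad r_l=\frac{u_l-G_lu_l}{\kappa},\qquad x_{l+1}=x_l-r_l,\qquad\tilde q_l=q_l-\frac{r_l}h.\tag{5}$$
Then find $f,g\in H^L$ such that
$$\tilde q+\frac f{2h}+Sf+g=0,\qquad g\in\partial\psi(f),\tag{6}$$
and set $\mathcal T(x,q)=(x_{L+1},\ \tilde q+f/h)$. The operator $(2h)^{-1}I+S+\partial\psi$ is maximal monotone and strongly monotone, so (6) has a unique solution. Finding it requires no evaluation of the $T_i$.

**A run.** Given $z\in H$ and an integer $k\ge1$, put
$$\xi_1=\zeta=(z,0),\qquad\xi_{s+1}=\frac1{s+1}\zeta+\frac s{s+1}\mathcal T\xi_s\quad(1\le s<k).\tag{7}$$
With $x_l,r_l,f_l$ taken from the computation of $\mathcal T\xi_k$, define
$$\rho=\xi_k-\mathcal T\xi_k,\qquad\sigma=\sum_lr_l,\qquad t=\sum_lw_l\|f_l\|,\qquad\bar x=\frac{x_1+x_{L+1}}2.$$
The run returns the point $\hat x=P_K\bar x$, the set
$$C=\big\{p\in H:\ t^2+k\|\rho\|^2\le2\langle\sigma,z-p\rangle,\ \ \|\hat x-p\|\le\|z-p\|\big\},\tag{8}$$
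and the number $d=\operatorname{dist}(z,C)$. Both inequalities in (8) reduce to linear ones in $p$. A run makes $k\sum_i\nu_i$ evaluations, in a prescribed order.

Several ingredients come from earlier work. Scheme (7) is Halpern's iteration. Auxiliary vectors attached to the operators of a sweep occur in Dykstra's algorithm [4] and in lifted splitting methods [14]. A skew operator related to $S$ appears in the analysis of projection cycles [1]. We join successive runs by Haugazeau's projection step [9]. Our lower bounds modify the cyclic shift example of [17] and use the resisting oracle argument of [16].

We need three known lemmas. The first is the inequality behind the upper bound in Theorem 1.2 (see [7, 13]), and we recall its proof.

**Lemma 1.3.** *Let $\mathcal T$ be a nonexpansive map of a Hilbert space, let $\xi_1=\zeta$ be any point, let $\xi_s$ satisfy the recursion in (7), and put $\rho_s=\xi_s-\mathcal T\xi_s$. Then $(k-1)\|\rho_k\|^2\le2\langle\rho_k,\zeta-\xi_k\rangle$.*

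*Proof.* Put $\Phi_s=s(s-1)\|\rho_s\|^2+2s\langle\rho_s,\xi_s-\zeta\rangle$. The recursion gives
$$(s+1)(\xi_{s+1}-\xi_s)=\zeta-\xi_s-s\rho_s,\qquad s(\xi_{s+1}-\xi_s)=\zeta-\xi_{s+1}-s\rho_s.$$
Hence
$$\Phi_s-\Phi_{s+1}=s(s+1)\big(2\langle\rho_{s+1}-\rho_s,\xi_{s+1}-\xi_s\rangle-\|\rho_{s+1}-\rho_s\|^2\big),$$
which is nonnegative because $\mathcal T$ is nonexpansive. Thus $\Phi_k\le\Phi_1=0$. □

**Lemma 1.4 (demiclosedness; see [3]).** *If $T:K\to H$ is nonexpansive, $x_j\in K$ converges weakly to $x$, and $x_j-Tx_j\to0$, then $Tx=x$.*

**Lemma 1.5 ([11]).** *Let $A_0:K\to H$ be monotone and $L_0$-Lipschitz, and put $\beta=1/(2L_0)$. For $x\in K$, let $y=P_K(x-\beta A_0x)$ and $v=P_K(x-\beta A_0y)$. Then*
$$\|v-p\|^2+\tfrac34\|x-y\|^2\le\|x-p\|^2\qquad\forall p\in VI(K,A_0).$$

Section 2 contains the upper and lower bounds. Section 3 returns to the problem of [5] and gives examples.

## 2. Main results

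We first estimate a single run.

**Theorem 2.1.** *In either case (C) or (U), suppose that*
$$\nu_ib_i(b_i+b_i^-)\ge1,\qquad1\le i\le m.\tag{9}$$
*Then the output of a run satisfies:*

*(i) $\Gamma\subset C$ and $\|\hat x-z\|\le2d$;*

*(ii) for $1\le i\le m$,*
$$\|\hat x-T_i\hat x\|\le\left[\Big(1+\frac2h\Big)\frac{b_i}{\sqrt k}+\frac{20\sqrt{1+hL}}k\right]d.\tag{10}$$

*Proof.* (i) Fix $p\in\Gamma$ and put $\pi=(p,0)$. By (5),
$$x_{l+1}+\tilde q_l=G_l(x_l+q_l),\qquad x_{l+1}-h\tilde q_l=x_l-hq_l.$$
Moreover,
$$\|x\|^2+h\|q_l\|^2=\frac h{h+1}\|x+q_l\|^2+\frac1{h+1}\|x-hq_l\|^2.$$
So each step in (5), which changes only the components $x$ and $q_l$, is a nonexpansive map of $X$. It fixes $\pi$, since $G_lp=p$.

Now consider the last step, $\tilde q\mapsto q'=\tilde q+f/h$. By (6), $(\tilde q+q')/2=-Sf-g$. Take two inputs and mark the quantities belonging to the second with a circle. Since $S$ is skew-adjoint and $\partial\psi$ is monotone,
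$$h\|q'-q'^{\circ}\|^2-h\|\tilde q-\tilde q^\circ\|^2=-2\langle f-f^\circ,g-g^\circ\rangle\le0.\tag{11}$$
Therefore $\mathcal T$ is nonexpansive.

The chain rule for $\partial\psi$ provides vectors $v_l$ with
$$\|v_l\|\le1,\qquad f_l=\|f_l\|v_l,\qquad2g_l=tw_lv_l.\tag{12}$$
In particular, $2\langle f,g\rangle=t^2$. The input $\tilde q^\circ=0$ gives $f^\circ=g^\circ=0$. Hence $\mathcal T\pi=\pi$, and (11) yields
$$t^2\le\|\xi_k-\pi\|^2-\|\mathcal T\xi_k-\pi\|^2=2\langle\rho,\xi_k-\pi\rangle-\|\rho\|^2.$$
By Lemma 1.3, the right side is at most $2\langle\rho,\zeta-\pi\rangle-k\|\rho\|^2$. The first component of $\rho$ is $\sigma$, and $\zeta-\pi=(z-p,0)$. So $p$ satisfies the first inequality in (8).

By induction, all $\xi_s$ and $\mathcal T\xi_s$ lie within $\|z-p\|$ of $\pi$. Since $\bar x$ is the first component of $(\xi_k+\mathcal T\xi_k)/2$, we get $\|\hat x-p\|\le\|\bar x-p\|\le\|z-p\|$. Thus $\Gamma\subset C$.

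Applying the two inequalities in (8) to the point $P_Cz$, we obtain $\|\hat x-z\|\le2d$ and $t^2+k\|\rho\|^2\le2d\|\rho\|$. The latter implies
$$\|\rho\|\le\frac{2d}k,\qquad t\le\frac d{\sqrt k}.\tag{13}$$

(ii) Put $\Delta=r-f$, so that $\rho=(\sigma,\Delta/h)$. The Cauchy–Schwarz inequality gives
$$\eta:=\|\sigma\|+\sum_l\|\Delta_l\|\le\sqrt{1+hL}\,\|\rho\|.\tag{14}$$

We first locate the evaluation points. From (5) we have $x_l-r_l/2=\bar x+(Sr)_l$. This is the cycle that the term $Sf$ in (6) is designed to cancel. Put $y_l=(u_l+G_lu_l)/2=u_l-\kappa r_l/2$. Then
$$y_l=\bar x+(Sr)_l+\tilde q_l+\frac{r_l}{2h}=\bar x-g_l+(S\Delta)_l+\frac{\Delta_l}{2h}.$$
Consequently $\|y_l+g_l-\bar x\|\le\eta/2$.

In case (U) we have $\hat x=\bar x$. In case (C), the position of the reflection has $g_l=0$ and $y_l=P_Ku_l\in K$, so $\|\hat x-\bar x\|\le\eta/2$. In both cases,
$$\|y_l+g_l-\hat x\|\le\eta\qquad\forall l.\tag{15}$$

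Fix $i$, and let $l$ be a position of $T_iP_K$. Using the nonexpansiveness of $G_l$, then (15), $\kappa\le2$ and (12), we get
$$\begin{aligned}
\|\hat x-T_i\hat x\|&\le\kappa\|r_l\|+2\|\hat x-u_l\|\\
&\le\kappa\|r_l\|+\|2g_l-\kappa r_l\|+2\eta\\
&\le\kappa\|f_l\|+\big|tb_i-\kappa\|f_l\|\big|+6\eta\\
&=\max\{tb_i,\ 2\kappa\|f_l\|-tb_i\}+6\eta.
\end{aligned}\tag{16}$$

It remains to choose $l$ so that $\|f_l\|$ is small. Let $F$ be the sum of $\|f_l\|$ over the positions of $T_iP_K$. Since $\|\sum_lf_l\|=\|\sigma-\sum_l\Delta_l\|\le\eta$, the corresponding sum over the other positions is at least $F-\eta$. Each of those positions has weight at least $b_i^-$. Hence
$$t\ge b_iF+b_i^-(F-\eta)\ge(b_i+b_i^-)(F-\eta).$$
By (9), $F\le\nu_ib_it+\eta$. So one of the $\nu_i$ positions has $\|f_l\|\le b_it+\eta$. For this position, (16) gives
$$\|\hat x-T_i\hat x\|\le(2\kappa-1)b_it+10\eta.$$
Now (10) follows from (13) and (14). □

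Next we prove the lower bounds. They do not require the method to be scheduled.

**Theorem 2.2.** *Let $\dim H=\infty$. Fix a deterministic method, a number $n$ and indices $i\ne j$. Suppose that, on every problem, at most $N$ of the first $n$ evaluations are evaluations of $T_i$.*

*(i) In case (C), $E_i(n)^2\ge1/(N+1)$.*

*(ii) In case (U), if $E_i(n)\le a$ and $E_j(n)\le b$ with $a,b>0$, then*
$$a(a+b)\ge\frac1{N+1}\qquad\text{and}\qquad ab\ge\frac1{n+1}.\tag{17}$$

*Proof.* Take $x^+=0$ and $\delta=(N+1)^{-1/2}$. For orthonormal vectors $e_0,\dots,e_{N+1}$, put $p=\delta(e_1+\dots+e_{N+1})$. Let $U_\theta$ be the linear isometry that is the identity on the orthogonal complement of these vectors and satisfies $U_\theta e_s=e_{s+1}$ for $1\le s\le N$, together with
$$U_\theta e_0=\cos\theta\,e_0+\sin\theta\,e_1,\qquad U_\theta e_{N+1}=-\sin\theta\,e_0+\cos\theta\,e_1.$$
Define
$$V_\theta x=p+U_\theta(x-p)=U_\theta x+\delta\big(\sin\theta\,e_0+(1-\cos\theta)e_1\big).$$
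This map is nonexpansive and fixes the unit vector $p$. If $\sin\theta\neq0$, it does not fix $0$. All the problems below therefore have $0<R\le1$. Maps $T_s$ that are not specified are the identity.

Fix $e_0$ and choose the other vectors while the method runs. At the $s$-th evaluation of a map of the form $V_\theta$, where $s\le N$, choose $e_s$ orthogonal to $e_0,\dots,e_{s-1}$ and to all points queried so far, including the current one. After the method reports $x^n$, choose the remaining vectors orthogonal also to all queries and to $x^n$.

The $s$-th query is then orthogonal to $e_s,\dots,e_{N+1}$. Its answer thus depends only on the query and on $e_0,\dots,e_s$, so all answers agree with the final problem. Since $x^n\perp e_{N+1}$, writing $\chi=\langle x^n,e_0\rangle$ gives
$$\langle x^n-V_\theta x^n,e_0\rangle=(1-\cos\theta)\chi-\delta\sin\theta.\tag{18}$$

(i) Take $K=e_0^\perp$ and $T_i=V_{\pi/2}|_K$. Then $\chi=0$, and by (18) the residual is at least $\delta$.

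(ii) Take $T_i=V_\theta$ with $0<\theta<\pi$, and let $T_j$ be the reflection in $e_0^\perp$. The $j$-th residual is $2|\chi|\le b$, so (18) implies
$$\delta\sin\theta+\frac b2\cos\theta\le a+\frac b2.$$
This holds for every such $\theta$. Maximizing the left side gives $\delta^2+b^2/4\le(a+b/2)^2$, which is the first inequality in (17).

For the second inequality, use the construction with $N=n$, $T_i=V_\theta$ and $T_j=V_{\theta-\pi}$. By (18),
$$\delta\sin\theta-(1-\cos\theta)\chi\le a,\qquad\delta\sin\theta+(1+\cos\theta)\chi\le b.$$
Eliminating $\chi$ and writing $\tau=\tan(\theta/2)$, we find $2\delta\tau\le a+\tau^2b$. The choice $\tau=\delta/b$ gives $ab\ge\delta^2$. □

The first bound in (17) and the bound in (i) concern the share of one operator only. The next theorem shows that these bounds, one for each operator, can be attained together asymptotically by a single iterative process.

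**Theorem 2.3.** *Let $\dim H=\infty$ and let $c_1,c_2,\dots$ be positive. In either case (C) or (U), there is a scheduled deterministic method satisfying (4) if and only if $\Lambda(c)\le1$. This method needs no knowledge of $R$ or of the total number of evaluations, and its reported points converge strongly to $p_*$.*

*Proof.* *Necessity.* Let $N_i(n)$ be the number of occurrences of $i$ among $i_1,\dots,i_n$. Apply Theorem 2.2 with $N=N_i(n)$ and let $n\to\infty$. In case (U), also take the infimum of $c_j$ over $j\ne i$. By (4),
$$\liminf_{n\to\infty}\frac{N_i(n)}n\ge\frac1{c_i(c_i+c_i^-)}.$$
Since $\sum_iN_i(n)=n$, Fatou's lemma gives $\Lambda(c)\le1$.

*Sufficiency.* Put $\gamma_i=1/(c_i(c_i+c_i^-))$ and $z_2=x^+$. At stage $j=2,3,\dots$, perform a run from $z_j$ with
$$m=j,\qquad\nu_i=\lceil j^2\gamma_i\rceil,\qquad b_i=c_i/j,\qquad h=j,\qquad k=j^7.\tag{19}$$
Denote its output by $\hat x_j,C_j,d_j$, and set
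$$W_j=\{p:\langle p-z_j,x^+-z_j\rangle\le0\},\qquad z_{j+1}=P_{C_j\cap W_j}x^+.$$

The choice (19) satisfies (9), and $\sum_{i\le j}\nu_i\le j^2+j$. So stage $j$ uses at most $j^9+j^8$ evaluations, in a prescribed order. Also $1+hL\le2j^3$, and (10) gives
$$\|\hat x_j-T_i\hat x_j\|\le\Big(c_i+\frac{2c_i+29}j\Big)\frac{d_j}{j^{9/2}},\qquad i\le j.\tag{20}$$

We have $W_2=H$, $\Gamma\subset C_j$ and $C_j\cap W_j\subset W_{j+1}$. By induction, $\Gamma\subset C_j\cap W_j$ for all $j$, and hence $\|z_j-x^+\|\le R$. Since $z_{j+1}$ belongs to both $W_j$ and $C_j$,
$$\|z_{j+1}-x^+\|^2-\|z_j-x^+\|^2\ge\|z_{j+1}-z_j\|^2\ge d_j^2.$$
Therefore
$$\sum_{j\ge2}d_j^2\le R^2.\tag{21}$$

Until stage 2 is complete, report $P_Kx^+$. Afterwards, let $J$ be the last stage completed within $n$ evaluations. Report $x^n=\hat x_{j(n)}$, where $j(n)$ minimizes $d_j^2/j^9$ over $\sqrt J\le j\le J$. By (21),
$$n\,\frac{d_{j(n)}^2}{j(n)^9}\le R^2\,\frac{\sum_{j\le J+1}(j^9+j^8)}{\sum_{\sqrt J\le j\le J}j^9}.$$
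The last fraction does not depend on the problem and tends to $1$. Since $j(n)\ge\sqrt J\to\infty$, (20) gives (4).

Finally, $\|\hat x_j-z_j\|\le2d_j\to0$, so $\limsup_j\|\hat x_j-x^+\|\le R$. By (20) and Lemma 1.4, every weak cluster point of $(\hat x_j)$ belongs to $\Gamma$. Such a point lies within $R$ of $x^+$, so it equals $p_*$. Thus $\hat x_j$ converges weakly to $p_*$ and $\|\hat x_j-x^+\|\to\|p_*-x^+\|$. It follows that $\hat x_j$, and hence $x^n$, converges strongly to $p_*$. □

**Remark 1.** The sufficiency proof works in every Hilbert space and does not use $\inf_i\lambda_i>0$. The bound (4) is uniform over problems for each fixed $i$. It is not claimed to be uniform in $i$.

We now allow the tolerances to have different orders of magnitude. For $m\ge2$ operators and $0<\varepsilon_1\le\dots\le\varepsilon_m$, let $n(\varepsilon)$ be the least $n$ for which some scheduled method has $E_i(n)\le\varepsilon_i$ for all $i\le m$. Here the method may depend on $\varepsilon$.

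**Theorem 2.4.** *Let $\dim H=\infty$ and suppose that $\omega:=\sqrt m\,\varepsilon_2^{1/3}\le1$. In either case (C) or (U),*
$$\Lambda(\varepsilon)-m\le n(\varepsilon)\le(1+38\omega)^3\Lambda(\varepsilon).\tag{22}$$
*Consequently, for fixed $m$ and $\varepsilon_2\to0$, uniformly in the other tolerances,*
$$n(\varepsilon)\sim\sum_{i=1}^m\frac1{\varepsilon_i^2}\ \ \text{in case (C)},\qquad n(\varepsilon)\sim\frac1{\varepsilon_1\varepsilon_2}+\sum_{i=3}^m\frac1{\varepsilon_i(\varepsilon_i+\varepsilon_1)}\ \ \text{in case (U)}.$$
*For $m=2$ in case (U), the same holds when all deterministic methods are allowed.*

*Proof.* By Theorem 2.2, a scheduled method must evaluate $T_i$ at least $1/(\varepsilon_i(\varepsilon_i+\varepsilon_i^-))-1$ times. Summing over $i$ gives the lower bound. In case (U) the first two terms of $\Lambda=\Lambda(\varepsilon)$ add up to $1/(\varepsilon_1\varepsilon_2)$. So for $m=2$, the second inequality in (17) gives the same lower bound for all deterministic methods. In both cases $\Lambda\ge1/(\varepsilon_1\varepsilon_2)$.

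For the upper bound, put $h=1/\omega$, $k_0=\Lambda/(hm)$ and $s=1+37\omega$. Perform one run from $z=x^+$ with
$$b_i=\varepsilon_i\sqrt{k_0},\qquad\nu_i=\Big\lceil\frac1{k_0\varepsilon_i(\varepsilon_i+\varepsilon_i^-)}\Big\rceil,\qquad k=\lceil s^2k_0\rceil.$$
Then (9) holds, $\sum_i\nu_i\le(h+1)m$ and $1+hL\le3h^2m$. Moreover $d\le R$, since $\Gamma\subset C$. By (10),
$$\frac{\|\hat x-T_i\hat x\|}R\le\frac{(1+2\omega)\varepsilon_i+35h^2m^{3/2}\varepsilon_1\varepsilon_2}s=\frac{(1+2\omega)\varepsilon_i+35\omega\varepsilon_1}s\le\varepsilon_i.$$
Since $k_0\ge\omega/(m\varepsilon_2^2)=m^2\omega^{-5}\ge1/\omega$, we have $k\le(s^2+\omega)k_0$. The number of evaluations is therefore at most
$$(s^2+\omega)(1+\omega)\Lambda\le(1+38\omega)^3\Lambda.\qquad\square$$

In case (C), Theorem 2.2(i) shows that no worst-case residual can decrease faster than $n^{-1/2}$. In case (U), one residual can, and the cost to the others is determined exactly.

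**Corollary 2.5.** *Consider an infinite family in case (U), with $\dim H=\infty$. Let $1/2<a<1$ and $c_1,c>0$. There are deterministic methods, one for each $n$, such that*
$$\limsup_{n\to\infty}n^aE_1(n)\le c_1,\qquad\limsup_{n\to\infty}n^{1-a}E_i(n)\le c\quad\forall i\ge2,$$
*if and only if $c_1c\ge1$. They can be chosen to be scheduled.*

*Proof.* Necessity follows from the second inequality in (17). For sufficiency, let $n$ be large and apply Theorem 2.4 to the first $m=\lceil\log n\rceil$ operators, with
$$\varepsilon_1=\tau c_1n^{-a},\qquad\varepsilon_i=\tau cn^{a-1}\ \ (i\ge2),\qquad\tau=1+1/\log n.$$
The distance from $x^+$ to the common zeros of these operators is at most $R$. We have $\Lambda(\varepsilon)\le n/\tau^2+O(n^{2-2a}\log n)$ and $\omega=O(n^{-(1-a)/3}\sqrt{\log n})$. Hence the right side of (22) is at most $n$ for large $n$. □

**Remark 2.** For methods that choose the order adaptively, we have obtained the sharp count only for two operators in case (U) and in the setting of Corollary 2.5. We do not claim that $\Lambda(c)\le1$ is necessary for adaptive or randomized methods.

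## 3. Applications and examples

### 3.1. Adding a monotone variational inequality

The operator $A_0$ in [5] need not be inverse strongly monotone. It can nevertheless be included without changing the constants for the other operators.

**Theorem 3.1.** *Let $A_0:K\to H$ be monotone with a known Lipschitz constant $L_0>0$. Suppose that $\Gamma_0=\Gamma\cap VI(K,A_0)\ne\emptyset$, and put $R_0=\operatorname{dist}(x^+,\Gamma_0)$. Let $\gamma_i>0$ and $\sum_i\gamma_i\le1$. Counting evaluations of $A_0$ as well, there is a scheduled method such that $x^n\to P_{\Gamma_0}x^+$ strongly and, for each $i\ge1$,*
$$\|A_ix^n\|\le\frac{(1+o(1))R_0}{2\lambda_i\sqrt{\gamma_in}}\tag{23}$$
*uniformly over these problems. If $\sum_i\gamma_i>1$ and $\dim H=\infty$, no scheduled method has property (23).*

*Proof.* Use the method of Theorem 2.3 in case (C), with $c_i=\gamma_i^{-1/2}$. After run $j$, compute the points $y_j,v_j$ of Lemma 1.5 for $x=\hat x_j$. Before defining $d_j$ and $z_{j+1}$, intersect $C_j$ with
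$$\{p:\ \|v_j-p\|^2+\tfrac34\|\hat x_j-y_j\|^2\le\|z_j-p\|^2\}.$$
By Lemma 1.5 and (8), the new closed convex set contains $\Gamma_0$. The modification costs two evaluations per stage and can only increase $d_j$. Hence (20) and $\|\hat x_j-z_j\|\le2d_j$ remain valid, and (21) holds with $R_0$ in place of $R$. This proves (23) as before.

Applying the new inequality to the point of $C_j$ nearest to $z_j$ gives $\frac34\|\hat x_j-y_j\|^2\le d_j^2\to0$. For $x\in K$, monotonicity and the definition of $y_j$ yield
$$\langle A_0x,x-\hat x_j\rangle\ge\langle A_0\hat x_j,y_j-\hat x_j\rangle+\beta^{-1}\langle\hat x_j-y_j,x-y_j\rangle\longrightarrow0.$$
By Minty's lemma, every weak cluster point of $(\hat x_j)$ belongs to $VI(K,A_0)$. Strong convergence follows as in Theorem 2.3.

For the last assertion, take $A_0=0$ and apply the necessity part of Theorem 2.3. □

For comparison, step $k$ of the method in [5] evaluates each of $A_0,\dots,A_k$ twice. Among the first $n$ evaluations, at most $2\sqrt n+2$ concern any given operator. By Theorem 2.2(i), when $\dim H=\infty$ its worst-case residuals are at least $R_0(2\sqrt n+3)^{-1/2}$, whatever its parameters. Theorem 3.1 improves this order from $n^{-1/4}$ to $n^{-1/2}$, with optimal constants.

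The choice $A_i=I-Q_i$ gives the same results for common fixed points of an infinite family of strictly pseudo-contractive non-self operators $Q_i$.

### 3.2. The exponent $\mu$

Let $K=H$, assume the hypotheses of Theorem 1.1 on the operators and weights, and let $u^k$ be the zero of (2). Take the inner product of its equation with $u^k-P_{\Gamma_0}x^+$. This gives $\|u^k-x^+\|\le R_0$ and
$$\alpha_k^\mu\sum_{i=1}^k\gamma_i\lambda_i\|A_iu^k\|^2\le\alpha_kR_0^2/4.$$
Substituting these bounds into the equation, we obtain
$$\|A_0u^k\|=O\big(\alpha_k^{(1+\mu)/2}\big),\qquad\|A_iu^k\|=O\big(\alpha_k^{(1-\mu)/2}\big)\quad(i\ge1).$$
With $1/n$ in place of $\alpha_k$, these are the exponents of Corollary 2.5 for $a=(1+\mu)/2$. Thus the parameter $\mu$ of [5] runs through the optimal trade-off between one distinguished operator and all the others.

### 3.3. Examples

The table gives the least $c$ for which a scheduled method satisfies (4) when $\dim H=\infty$. Each finite entry is found by setting $\Lambda$ equal to $1$.

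| Constants $c_i$ | Case (C) | Case (U) |
|---|---|---|
| $c\,i$ | $\pi/\sqrt6$ | $\sqrt{5/6}$ |
| $c\sqrt{i\log(i+1)}$ | no finite $c$ | no finite $c$ |

For the weights $\gamma_i=1/(i(i+1))$ suggested in [5], Theorem 3.1 gives
$$2\lambda_i\|A_ix^n\|\le(1+o(1))R_0\sqrt{i(i+1)/n}.$$
These weights sum to $1$. So in infinite dimension, no scheduled method can lower one of these constants while keeping all the others.
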